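\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\FT}{\mathcal F}
\newcommand{\B}{\mathbf B^s_{p,r}(M)}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ii}{\mathrm i}

\title{The limits of block thresholding for derivative estimation\\ from a heteroscedastic multichannel convolution model\\ with directional blurs in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We are given $n$ noisy copies of a periodic function of two variables. Copy $v$ is blurred along one of $m$ directions by a known ordinary smooth kernel of order $\delta>1/2$ and width $\sigma_v\ge1$. We estimate the $d$-th derivative under the mean integrated squared error, over Besov balls with $1\le p\le2$ and $s>2/p-1$. Suppose that the directions are evenly spread and evenly used, and that either the widths are bounded or $m$ is at most a small power of the effective sample size $\rho_n$. We find the minimax rate up to a logarithmic factor. A planar version of the BlockJS estimator of Navarro, Chesneau, Fadili and Sassi attains it, up to logarithms, if $s\ge(1/p-1/2)(2\delta+2d+2)$. Below this threshold the rate has three further phases, which we attain by chaining. When $m$ is a small positive power of $\rho_n$, every block shrinkage rule for the empirical wavelet coefficients is polynomially suboptimal at every point below the threshold, whatever its blocks, thresholds and channel weights. For such $m$, and under an explicit condition that holds for each $s$ and $p<2$ once $d$ is large, no estimator at all can adapt across the threshold without a polynomial loss.
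\end{abstract}

\noindent\textbf{AMS classification:} 62G05, 62G20, 62C20.\\
\textbf{Keywords:} deconvolution, multichannel observations, derivative estimation, directional blur, block thresholding, chaining, minimax.

\section{Introduction}

\subsection{Problem statement}
Let $\mathbb T^2=\mathbb R^2/\mathbb Z^2$. The data are $n$ random fields
\begin{equation}\label{model}
dY_v(t)=(f\star g_v)(t)\,dt+\epsilon\,dW_v(t),\qquad t\in\mathbb T^2,\quad v=1,\dots,n.
\end{equation}
Here $\epsilon>0$ is fixed and known, the $W_v$ are independent Brownian sheets, and $f\in\mathbb L^2(\mathbb T^2)$ is real and unknown. Each $g_v$ is a known finite real measure that blurs along a unit vector $\omega_v$. Motion blur is of this kind. The model also idealizes telescopes and microscopes whose resolution depends on the direction and which are rotated between exposures \cite{bertero}.

Write $\FT(u)(\ell)=\int u(t)e^{-2\pi\ii\ell\cdot t}dt$ for $\ell\in\mathbb Z^2$, and call the support of $\FT(u)$ the spectrum of $u$. For an integer $d\ge0$ our target is
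\[
f^{(d)}=(-\Delta)^{d/2}f,\qquad \FT(f^{(d)})(\ell)=(2\pi|\ell|)^d\FT(f)(\ell).
\]
Since $\|f^{(d)}\|_2^2=\sum_{i_1,\dots,i_d}\|\partial_{i_1}\cdots\partial_{i_d}f\|_2^2$, the mean integrated squared error (MISE) for $f^{(d)}$ measures the error on all partial derivatives of order $d$.

\subsection{Overview of previous work}
Navarro, Chesneau, Fadili and Sassi \cite{ncfs} study \eqref{model} on the circle, with $|\FT(g_v)(\ell)|\asymp(1+\sigma_v^2\ell^2)^{-\delta/2}$. They deconvolve each channel, take a weighted average, and apply Cai's block James--Stein rule, BlockJS \cite{cai99}, to the wavelet coefficients. With $\rho_n=\sum_v(1+\sigma_v^2)^{-\delta}$, they obtain the rate $\rho_n^{-2s/(2s+2\delta+2d+1)}$ adaptively. For $p<2$ they lose a logarithm and need
\begin{equation}\label{oned}
s>(1/p-1/2)(2\delta+2d+1).
\end{equation}
They close by asking for a multidimensional extension.

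On the circle, \eqref{oned} is not a real limit of the method. For ordinary smooth kernels, wavelet thresholding stays nearly minimax on the other side of \eqref{oned}, the sparse zone. This is known for one channel \cite{jkpr} and, with block rules, for many \cite{ps09,ps10}. The logarithmic losses can be removed \cite{jp}. Other univariate multichannel results are in \cite{dcp,bkps,ben26}. Bivariate functions blurred in one fixed direction are treated in \cite{bpp}. Kalifa and Mallat \cite{km} showed that the success of thresholding depends on the basis nearly diagonalizing the noise, which wavelets fail to do for some kernels.

A directional blur transmits the frequencies near a line best, so our problem is also related to tomography. The rates for the complete Radon transform are in \cite{donoho}, and functions invisible from finitely many views go back to \cite{logan}. Alberti et al.\ \cite{afst} recover wavelet-sparse images, under bounded noise, from a number of random views proportional to the sparsity up to logarithms. In \eqref{model}, however, no frequency is invisible. The difficulty is to combine a continuum of noise levels within one resolution level.

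\subsection{Contributions and relation to prior work}
We determine how far the result of \cite{ncfs} extends to directional blurs in the plane. The planar form of \eqref{oned}, with its endpoint, is
\begin{equation}\label{twod}
s\ge(1/p-1/2)(2\delta+2d+2).
\end{equation}
For this summary let $1\le p\le2$ and $s'=s+1-2/p>0$. Suppose that the channels are shared evenly among $m\asymp\rho_n^\alpha$ evenly spread directions, with $\alpha>0$ small, and ignore logarithms.
\begin{itemize}
\item Under \eqref{twod}, BlockJS with frequency-dependent weights is adaptive and minimax, with $m^{2\delta-1}\rho_n$ in the role of the sample size.
\item If \eqref{twod} fails, the minimax rate is $(m^{2\delta-1+\nu}\rho_n)^{-s'/(s'+\delta+d)}$, where $\nu>0$ is the least of three explicit numbers. No other choice of $m$ directions does better (Theorems \ref{upper} and \ref{lower}).
\item In that zone the best rate for block rules is the one with $\nu=0$ (Theorem \ref{block}). So \eqref{twod} is exactly the range in which the method is minimax.
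\item In an explicit part of that zone, no estimator is minimax both there and under \eqref{twod} (Theorem \ref{adapt}).
\end{itemize}
We know of no earlier minimax result for deconvolution with a growing number of blur directions.

Several tools are borrowed. Fitting a signal to estimates of many linear forms is the polyhedral method of Juditsky and Nemirovski \cite{jn}. Our nets come from Maurey's empirical method, used in the sup norm as in \cite{rv}, and they are combined by Dudley's chaining \cite{dudley}. Our filters are filtered back-projections, and our needles are curvelet-like atoms \cite{cd}. The step that gives the sharp exponent is to estimate each link of the chain through its own filter. Links with many possible values use only the well observed frequencies, and the noisy frequencies are kept for links with few possible values.

\subsection{Paper organization}
Section \ref{s2} recalls wavelets and Besov balls. Section \ref{s3} gives the assumptions and the estimators, and Section \ref{s4} the theorems. Section \ref{s5} works out an example, and Section \ref{s6} lists what remains open. All proofs are in Section \ref{s7}.

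\section{Wavelets and Besov balls}\label{s2}

\subsection{Periodized Meyer wavelets}
Throughout, $1\le p\le2$, $1\le r\le\infty$, $M>0$, and
\[
\gamma=2/p-1\in[0,1],\qquad s'=s-\gamma>0.
\]
We use the periodized tensor Meyer basis with $C^\infty$ Fourier transforms \cite{meyer}. It consists of the constant $1$ and, at each level $j\ge0$, of $3\cdot4^j$ real wavelets $\psi_{j,k}$. With $D=2^j$,
\[
\FT(\psi_{j,k})(\ell)=D^{-1}\Psi(\ell/D)e^{-2\pi\ii\ell\cdot t_{j,k}},
\]
where $t_{j,k}\in\mathbb T^2$ and $\Psi$ is one of three smooth functions supported in $\{1/3\le|y|_\infty\le4/3\}$. So the spectrum of $\psi_{j,k}$ lies in
\[
\mathcal C_j=\{\ell:\ D/3<|\ell|_\infty<4D/3\}\subset\{\ell:\ D/3\le|\ell|\le2D\}.
\]
We shall use the standard inequalities
\begin{equation}\label{wav}
\Big\|\sum_ke_k\psi_{j,k}\Big\|_p\le CD^{-\gamma}\|e\|_p,\qquad
\big\|(\langle u,\psi_{j,k}\rangle)_k\big\|_p\le CD^\gamma\|u\|_p .
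\end{equation}

\subsection{Besov balls}
Let $\beta_{j,k}=\langle h,\psi_{j,k}\rangle$ and $\beta_j=(\beta_{j,k})_k$. The ball $\B$ consists of the real functions $h$ with
\[
|\langle h,1\rangle|+\big\|(2^{js'}\|\beta_j\|_p)_{j\ge0}\big\|_r\le M.
\]
Only the levels $j-1$, $j$ and $j+1$ have spectra that meet $\mathcal C_j$. Hence, with $1/p+1/p'=1$, \eqref{wav} gives
\begin{equation}\label{dual}
|\langle h,u\rangle|\le C2^{-js}\|u\|_{p'}\quad\text{if $h\in\B$ and $u$ has spectrum in $\mathcal C_j$.}
\end{equation}
For real $D\ge1$ put $\mathcal A_D=\{\ell: D/2\le|\ell|\le3D\}$. This annulus meets a bounded number of the sets $\mathcal C_j$. So, for a small constant $c$,
\begin{equation}\label{member}
h\in\B\quad\text{if $h$ is real, has spectrum in $\mathcal A_D$, and $\|h\|_p\le cD^{-s}$.}
\end{equation}

\section{The deconvolution estimators}\label{s3}

\subsection{The directional ordinary smoothness assumption}
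We assume that there are $c_g,C_g>0$, $\delta>1/2$ and widths $\sigma_v\ge1$ such that, for all $v$ and $\ell$,
\begin{equation}\label{cond}
\frac{c_g}{(1+\sigma_v^2(\omega_v\cdot\ell)^2)^{\delta/2}}\le|\FT(g_v)(\ell)|\le\frac{C_g}{(1+\sigma_v^2(\omega_v\cdot\ell)^2)^{\delta/2}}.
\end{equation}

\begin{example}\label{laplace}
The Laplace blur along a line,
\[
(f\star g_v)(t)=\frac{\pi}{\sigma_v}\int_{\mathbb R}f(t-x\omega_v)e^{-2\pi|x|/\sigma_v}dx,
\]
satisfies \eqref{cond} with $\delta=2$ and $c_g=C_g=1$.
\end{example}

Let $\omega(\theta)=(\cos\theta,\sin\theta)$. A \emph{design with $m$ directions} consists of angles $\theta_1,\dots,\theta_m$ and a partition $V_1,\dots,V_m$ of the channels, with $\omega_v=\omega(\theta_i)$ for $v\in V_i$. Let $\rho_n=\sum_v(1+\sigma_v^2)^{-\delta}$. The design is \emph{regular} if, for every $i$,
\[
\frac{(i-1)\pi}m\le\theta_i<\frac{i\pi}m,\qquad
\frac{\rho_n}{2m}\le\sum_{v\in V_i}(1+\sigma_v^2)^{-\delta}\le\frac{2\rho_n}m .
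\]

To write the rates, set
\[
\mu=\delta+d,\qquad \zeta=\gamma\mu/s',\qquad N=m^{2\delta-1}\rho_n.
\]
Condition \eqref{twod} says that $\zeta\le1$. If $\zeta>1$, then $p<2$, and we put
\begin{equation}\label{nu}
\nu=\min\Big\{2\zeta-2,\ \ \zeta,\ \ (2\delta-1)\frac{2-p}{p-1}\Big\}>0,
\end{equation}
where the last entry is $+\infty$ for $p=1$. Define
\[
\varphi_n=\begin{cases}N^{-s/(s+\mu+1)},&\zeta\le1,\\ (m^\nu N)^{-s'/(s'+\mu)},&\zeta>1,\end{cases}
\qquad
\varphi_n^{\rm B}=\begin{cases}N^{-s/(s+\mu+1)},&\zeta\le1,\\ N^{-s'/(s'+\mu)},&\zeta>1,\end{cases}
\]
\[
\chi_n=\rho_n^{-2s/(2s+2d+3)}+\rho_n^{-2s'/(2s'+2d+1)} .
\]
Note that $\varphi_n^{\rm B}$ is always the larger of the two powers of $N$ in its definition. The term $\chi_n$ is a tomographic rate, at which the benefit of adding directions stops. The noise level at frequency $D$ and angular precision $1/L$ will be
\[
\tau^2(D,L)=\rho_n^{-1}D^{2d+1}\max(1,D/L)^{2\delta-1}.
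\]
For $L\le D$ it equals $\rho_n^{-1}D^{2\mu}L^{1-2\delta}$.

\subsection{Block rules and the BlockJS estimator}
Let $y_{v,\ell}=\int e^{-2\pi\ii\ell\cdot t}dY_v(t)$ and $I(\ell)=\sum_v|\FT(g_v)(\ell)|^2$. By \emph{weights} we mean deterministic real numbers $a_v(\ell)=a_v(-\ell)$ with $\sum_va_v(\ell)=1$. For a real trigonometric polynomial $u$, set
\[
Z(u)=\sum_\ell(2\pi|\ell|)^d\,\overline{\FT(u)(\ell)}\sum_va_v(\ell)\frac{y_{v,\ell}}{\FT(g_v)(\ell)},\qquad
\widehat\beta_{j,k}=Z(\psi_{j,k}).
\]
Then $Z(u)$ is real and Gaussian with mean $\langle f^{(d)},u\rangle$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{var}
\Var Z(u)\ge\epsilon^2\sum_\ell\frac{(2\pi|\ell|)^{2d}}{I(\ell)}|\FT(u)(\ell)|^2,
\end{equation}
with equality for $a_v(\ell)=|\FT(g_v)(\ell)|^2/I(\ell)$. Both our estimators use these optimal weights. The weights of \cite{ncfs} are $\rho_n^{-1}(1+\sigma_v^2)^{-\delta}$.

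A \emph{block rule} is an estimator built with any weights whose coefficients $\beta^*_{j,k}$, at each level $j$, have one of two forms.
\begin{itemize}
\item[(B1)] The level is split into deterministic blocks of any sizes and shapes. On each block $B$, the vector $\beta_B^*$ is a scalar multiple of $\widehat\beta_B=(\widehat\beta_{j,k})_{k\in B}$. The scalar may depend on the data through $\widehat\beta_B$ in any way.
\item[(B2)] Each $\beta^*_{j,k}$ is an arbitrary function of at most $m$ of the $\widehat\beta_{j,k'}$, chosen in advance.
\end{itemize}
For BlockJS, split each level with $2^j\le\rho_n$ into blocks of at most $\log\rho_n$ indices, and put
\begin{equation}\label{js}
\beta_B^*=\Big(1-\frac{t_j^2}{\|\widehat\beta_B\|_2^2}\Big)_+\widehat\beta_B,\qquad t_j^2=\lambda\,\tau^2(2^j,m)\log\rho_n .
\end{equation}
The estimator is $\widehat h^{\rm JS}=Z(1)+\sum_{2^j\le\rho_n}\sum_k\beta_{j,k}^*\psi_{j,k}$. It does not depend on $(s,p,r,M)$.

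\subsection{The chained estimator}\label{s33}
Let $\zeta>1$ and $\Phi=\varphi_n+\chi_n$. At the level $D=2^j$, define a real number $S$, the effective number of large coefficients, by
\begin{equation}\label{S}
D^{-2s'}S^{-\gamma}=\Phi .
\end{equation}
Put $\widetilde\beta_j=\widehat\beta_j$ if $S>D^2$, and $\widetilde\beta_j=0$ if $S<1$. If $1\le S\le D^2$, let
\[
\mathcal U=\Big\{\sum_ke_k\psi_{j,k}:\ \|e\|_2\le1,\ \|e\|_1\le\sqrt S\Big\},
\]
and take a measurable minimizer
\begin{equation}\label{fit}
\widetilde\beta_j\in\operatorname*{argmin}_{\|b\|_p\le MD^{-s'}}\ \sup_{u\in\mathcal U}\Big|\widetilde Z(u)-\sum_kb_k\langle\psi_{j,k},u\rangle\Big| .
\end{equation}
The estimator is $\widehat h^{\rm ch}=Z(1)+\sum_{j,k}\widetilde\beta_{j,k}\psi_{j,k}$. It remains to define $\widetilde Z$. If $D\le m$ or $S\ge m^2$, we take $\widetilde Z=Z$.

Suppose that $D>m$ and $S<m^2$. Fix a smooth even function $\kappa:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. Let $\bar\kappa(x)=\pi^{-1}\int_0^\pi\kappa(x\cos\theta)d\theta$. For real $L\in[m,D]$, define a Fourier multiplier and a number by
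\begin{equation}\label{H}
H_L(\ell)=\frac1m\sum_{i=1}^m\frac{\kappa(L\,\omega(\theta_i)\cdot\ell/D)}{\bar\kappa(L|\ell|/D)},\qquad
S_L=m\,(m/L)^{(p-1)/(2-p)} .
\end{equation}
The filter $H_L$ uses only frequencies within distance $D/L$ of the $m$ best observed lines. Write $T_L=\mathrm{Id}-H_L$. Proposition \ref{net} below provides a deterministic map $\Pi_L:\mathcal U\to\mathcal U$ with finite range such that $T_L(u-\Pi_Lu)$ is uniformly small.

Let $L_*$ be the largest $L\in[m,D]$ with $S_L\ge\sqrt S$. Choose $m=L_0<\dots<L_J=L_*$ with $L_{i+1}\le2L_i$ and $J\le\log_2(2D)$. For $u\in\mathcal U$, put $u_{J+1}=u$ and $u_i=\Pi_{L_i}u_{i+1}$ for $i=J,\dots,0$. Then
\begin{equation}\label{chain}
\widetilde Z(u)=Z(u_0)+\sum_{i=0}^JZ\big(H_{L_i}(u_{i+1}-u_i)\big).
\end{equation}

\section{Minimaxity results over Besov balls}\label{s4}
For a class $\mathbf B$, write
\[
\mathcal R(\widehat h,\mathbf B)=\sup_{f^{(d)}\in\mathbf B}\E\|\widehat h-f^{(d)}\|_2^2,\qquad
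\mathcal R^*(\mathbf B)=\inf_{\widehat h}\mathcal R(\widehat h,\mathbf B).
\]
All statements assume \eqref{cond} and that $\rho_n$ is large enough. Constants may depend on $s,p,r,M,\delta,d,\epsilon,c_g,C_g$. They do not depend on $n$, $m$ or the design, nor on the widths except through $\bar\sigma$ in \eqref{W}.

\subsection{Minimax upper bound for the MISE}
\begin{theorem}\label{upper}
Let the design be regular.
\begin{itemize}
\item[(i)] If $\lambda$ is a large enough constant, depending only on $\delta,d,\epsilon,c_g$, then
\[
\mathcal R(\widehat h^{\rm JS},\B)\le C(\log\rho_n)^2(\varphi_n^{\rm B}+\chi_n).
\]
\item[(ii)] If $\zeta>1$, then
\[
\mathcal R(\widehat h^{\rm ch},\B)\le C(\log\rho_n)^5(\varphi_n+\chi_n).
\]
\end{itemize}
\end{theorem}

\subsection{Minimax lower bound for the MISE}
We use the condition
\begin{equation}\label{W}
\chi_n\le\varphi_n\qquad\text{or}\qquad\max_v\sigma_v\le\bar\sigma\ \text{ for a constant }\bar\sigma .
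\end{equation}
For $m=1$, both exponents in $\chi_n$ exceed that of $\varphi_n$, because $\delta>1/2$. So there is $\alpha_0=\alpha_0(s,p,\delta,d)>0$ such that the first alternative holds whenever $m\le\rho_n^{\alpha_0}$, with arbitrary widths.

\begin{theorem}\label{lower}
Under \eqref{W}, for every design with $m$ directions, regular or not,
\[
\mathcal R^*(\B)\ge c(\varphi_n+\chi_n).
\]
\end{theorem}

Thus, under \eqref{W}, the minimax rate of a regular design is $\varphi_n+\chi_n$ up to a logarithmic factor. Each entry of \eqref{nu} has its own least favorable functions. Call a square of side $1/D$ a pixel. The first entry comes from textures on a \emph{patch} of $m\times m$ pixels. The second comes from a \emph{needle} of $m\times1$ pixels. The third comes from a \emph{spike} of one pixel, hidden by a faint star-shaped halo.

\subsection{Lower bound for block rules}
\begin{theorem}\label{block}
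Let the design be regular and assume \eqref{W}. Every block rule $\widehat h$ satisfies
\[
\mathcal R(\widehat h,\B)\ge c(\varphi_n^{\rm B}+\chi_n),
\]
even if it is tuned to $(s,p,r,M)$.
\end{theorem}

So, under these assumptions, BlockJS is the best block rule up to logarithms. If moreover $\zeta>1$ and $m\le\rho_n^{\alpha_0}$, every block rule satisfies
\[
\frac{\mathcal R(\widehat h,\B)}{\mathcal R^*(\B)}\ge c\,\frac{m^{\nu s'/(s'+\mu)}}{(\log\rho_n)^5}.
\]
For a regular design with $m\asymp\rho_n^\alpha$ and $0<\alpha<\alpha_0$, a nearly minimax block rule therefore exists if and only if \eqref{twod} holds.

\subsection{Lower bound for adaptation}
The chained estimator uses $(s,p,M)$. In general this cannot be avoided.

\begin{theorem}\label{adapt}
Suppose that $\zeta>1$ and
\begin{equation}\label{A}
2(2\delta-1)s'<\nu(\mu-2\delta s').
\end{equation}
For every small enough $\alpha>0$ there are $\eta>0$ and a pair $(s_1,p_1)$, with $1<p_1<2$ and satisfying \eqref{twod} strictly, with the following property. For regular designs with $m\asymp\rho_n^\alpha$, the balls $\mathbf B=\B$ and $\mathbf B_1=\mathbf B^{s_1}_{p_1,r}(M)$ satisfy
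\[
\mathcal R^*(\mathbf B\cup\mathbf B_1)\ge\rho_n^\eta\max\{\mathcal R^*(\mathbf B),\mathcal R^*(\mathbf B_1)\}.
\]
\end{theorem}

For fixed $\delta$ and $p<2$, the hypotheses hold for each $s$ when $d$ is large enough, and for each $d$ when $s'$ is small enough.

\section{An example}\label{s5}
Take the Laplace blurs of Example \ref{laplace}, $d=1$, and a regular design with $m\le\rho_n^{1/30}$. In each row below $\chi_n\le\varphi_n$, and the rates are exact up to logarithms.
\begin{center}
\begin{tabular}{c|c|c|c|c}
$(s,p)$&$\zeta$&least favorable functions&best block rule&minimax rate\\ \hline
$(5,1)$&$3/4$&dense&$(m^3\rho_n)^{-5/9}$&$(m^3\rho_n)^{-5/9}$\\
$(3,1)$&$3/2$&patch&$(m^3\rho_n)^{-2/5}$&$(m^4\rho_n)^{-2/5}$\\
$(2,1)$&$3$&needle&$(m^3\rho_n)^{-1/4}$&$(m^6\rho_n)^{-1/4}$\\
$(1/2,3/2)$&$6$&spike&$(m^3\rho_n)^{-1/19}$&$(m^6\rho_n)^{-1/19}$
\end{tabular}
\end{center}
In the third row, a block rule needs about $m^3$ times as many channels as the chained estimator for the same accuracy. Condition \eqref{A} holds in the last row. It also holds for $(s,p)=(2,1)$ when $d\ge4$.

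\section{Conclusion and perspectives}\label{s6}
On the circle, the smoothness condition of \cite{ncfs} only separates two formulas for the rate. In the plane, with $m$ a small power of $\rho_n$, it marks the exact limit of block thresholding.

We have not determined the logarithmic factors, the exact price of adaptation, or the rate when \eqref{W} fails. We also make no claim that \eqref{fit} can be computed in polynomial time. It would be useful to know whether a fast algorithm attains the factor $m^\nu$.

\section{Proofs}\label{s7}
We write $\rho=\rho_n$, $h=f^{(d)}$ and $\xi(u)=Z(u)-\langle h,u\rangle$. The values of $c$ and $C$ may change from line to line.

\subsection{Preparatory results}
In this subsection the design is regular and the weights are optimal. Until Lemma \ref{balance}, $D=2^j$. By \eqref{cond} and $\sigma_v\ge1$,
\begin{equation}\label{I}
c\,\frac\rho m\sum_i(1+|\omega(\theta_i)\cdot\ell|)^{-2\delta}\le I(\ell)\le C\,\frac\rho m\sum_i|\omega(\theta_i)\cdot\ell|^{-2\delta}.
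\end{equation}
For $\ell\in\mathcal C_j$ and $x>0$, regularity gives
\begin{equation}\label{count}
\#\{i:\ |\omega(\theta_i)\cdot\ell|\le xD/m\}\le C(1+x).
\end{equation}
Conversely, the $\lceil m/D\rceil$ directions closest to $\ell^\perp$ satisfy $|\omega(\theta_i)\cdot\ell|\le C\max(1,D/m)$. By \eqref{I} and the equality case of \eqref{var},
\begin{equation}\label{plain}
\Var Z(u)\le C\tau^2(D,m)\|u\|_2^2\quad\text{if $u$ has spectrum in $\mathcal C_j$.}
\end{equation}

\begin{proposition}[Filters]\label{filter}
Let $m\le L\le D$. The multiplier $H_L$ of \eqref{H} has the following properties, with constants independent of $L$.
\begin{itemize}
\item[(a)] On $\mathcal C_j$ we have $0\le H_L\le CL/m$, and $H_L(\ell)\ge cL/m$ if $\min_i|\omega(\theta_i)\cdot\ell|\le D/(2L)$.
\item[(b)] $\Var Z(H_Lu)\le C\tau^2(D,L)\langle u,H_Lu\rangle$ if $u$ has spectrum in $\mathcal C_j$.
\item[(c)] $\|T_L\psi_{j,k}\|_\infty\le CD/m$ for every $k$.
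\end{itemize}
\end{proposition}

\begin{proof}
For $x>1$ we have $x\bar\kappa(x)=\pi^{-1}\int\kappa(t)(1-t^2/x^2)^{-1/2}dt$. So on $x\ge1/3$ the function $x\bar\kappa(x)$ is a smooth positive function of $1/x\in[0,3]$. In particular $\bar\kappa(L|\ell|/D)\asymp1/L$ on $\mathcal C_j$. With \eqref{count}, this proves (a).

If $H_L(\ell)\ne0$, then $|\omega(\theta_i)\cdot\ell|\le D/L$ for some $i$, so $I(\ell)\ge c(\rho/m)(D/L)^{-2\delta}$. Thus $|\ell|^{2d}H_L(\ell)/I(\ell)\le C\tau^2(D,L)$ on $\mathcal C_j$, which proves (b).

For (c), let $b(y)=\Psi(y)/(L\bar\kappa(L|y|))$. Each derivative of $b$ is bounded uniformly in $L\ge1$. For $x\in\mathbb R^2$ put
\[
G_x(\theta)=\int_{\mathbb R^2}L\,\kappa(L\,\omega(\theta)\cdot y)\,b(y)\,e^{2\pi\ii x\cdot y}dy .
\]
Fix $t$, and let $G=D\sum_{z\in\mathbb Z^2}G_{D(t-t_{j,k}+z)}$. Poisson summation and the definition of $\bar\kappa$ give
\[
H_L\psi_{j,k}(t)=\frac1m\sum_iG(\theta_i),\qquad\psi_{j,k}(t)=\frac1\pi\int_0^\pi G(\theta)d\theta .
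\]
Compare $G(\theta_i)$ with the mean of $G$ on $[(i-1)\pi/m,i\pi/m)$. This yields
\begin{equation}\label{koksma}
|T_L\psi_{j,k}(t)|\le\frac1m\int_0^\pi|G'(\theta)|d\theta .
\end{equation}
Write $\omega=\omega(\theta)$ and $\omega^\perp=\omega(\theta+\pi/2)$, and substitute $y=y_1\omega/L+y_2\omega^\perp$. Then $G_x(\theta)=F_\theta(x\cdot\omega/L,\ x\cdot\omega^\perp)$, where $F_\theta$ is the inverse Fourier transform of
\[
(y_1,y_2)\mapsto\kappa(y_1)\,b(y_1\omega/L+y_2\omega^\perp).
\]
This function is supported in $[-1,1]\times[-2,2]$, and each of its derivatives in $(y_1,y_2,\theta)$ is bounded uniformly in $L$. So $F_\theta$ and $\partial_\theta F_\theta$ lie in a bounded subset of the Schwartz space. Therefore
\[
|G_x'(\theta)|\le\frac{C(1+|x|)}{(1+|x\cdot\omega|/L+|x\cdot\omega^\perp|)^5}\le\frac{C(1+|x|)}{(1+|x|/L)^3(1+|x\cdot\omega^\perp|)^2}.
\]
Since $\int_0^\pi(1+|x\cdot\omega^\perp|)^{-2}d\theta\le C/(1+|x|)$, we get $\int_0^\pi|G_x'|\le C(1+|x|/L)^{-3}$. As $L\le D$, the sum of this bound over any translate of $D\mathbb Z^2$ is at most $C$. Hence $\int_0^\pi|G'|\le CD$, and \eqref{koksma} proves (c).
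\end{proof}

\begin{proposition}[Nets]\label{net}
Let $p<2$, $S\ge1$ and $m\le L\le D$. There is a map $\Pi_L:\mathcal U\to\mathcal U$ such that
\begin{equation}\label{netb}
\|T_L(u-\Pi_Lu)\|_\infty\le\frac{CDS_L}{m\sqrt S}\qquad\text{for all }u\in\mathcal U.
\end{equation}
If $S\le S_L$, then $\Pi_L=0$. Otherwise its range has at most $\exp\{C(S/S_L)^2\log^2(2D)\}$ elements. Moreover, for $h\in\B$ and $x=u-\Pi_Lu$,
\begin{equation}\label{link}
\langle x,H_Lx\rangle\le C,\qquad|\langle h,T_Lx\rangle|\le CD^{-s'}S^{-\gamma/2}.
\end{equation}
\end{proposition}

\begin{proof}
By Proposition \ref{filter}(c), $\|T_Lu\|_\infty\le CD\sqrt S/m$ on $\mathcal U$. This gives \eqref{netb} when $S\le S_L$.

Let $S>S_L$. Each $u\in\mathcal U$ is the expectation of a random function with values in $\{0\}\cup\{\pm\sqrt S\psi_{j,k}\}_k$. Let $\bar X$ be the mean of $R=\lceil(S/S_L)^2\log(2D)\rceil$ independent copies. By Bernstein's inequality, the sup norm of a polynomial with spectrum in $\mathcal C_j$ is at most twice its maximum modulus on a fixed grid of $CD^2$ points. Hoeffding's inequality and a union bound on this grid give a realization with
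\[
\|T_L(u-\bar X)\|_\infty\le C\,\frac{D\sqrt S}m\sqrt{\frac{\log(2D)}R}\le\frac{CDS_L}{m\sqrt S}.
\]
There are at most $(6D^2+1)^R$ possible values of $\bar X$. Group the elements of $\mathcal U$ by the realization chosen for them, and let $\Pi_L$ send each group to one of its members. This proves \eqref{netb} and the bound on the range.

By \eqref{wav}, $\|x\|_1\le C\sqrt S/D$. So
\[
\langle x,H_Lx\rangle\le\|x\|_2^2+\|x\|_1\|T_Lx\|_\infty\le4+CS_L/m\le C.
\]
Proposition \ref{filter}(a) then gives $\|H_Lx\|_2^2\le CL/m$, and hence $\|T_Lx\|_2^2\le CL/m$. Since $1/p'=(1-\gamma)/2$,
\[
\|T_Lx\|_{p'}\le\|T_Lx\|_\infty^\gamma\|T_Lx\|_2^{1-\gamma}\le CD^\gamma S^{-\gamma/2}\,(S_L/m)^\gamma(L/m)^{(1-\gamma)/2}.
\]
The last two factors cancel by the definition of $S_L$. Now apply \eqref{dual}.
\end{proof}

For $0<\Phi\le1$, put $D_0=\Phi^{-1/(2s)}$ and $D_1=\Phi^{-1/(2s')}$. For real $D\in[D_0,D_1]$ define $S$ by \eqref{S}. Then $S=D_0^2$ at $D_0$ and $S=1$ at $D_1$. When $p=2$ the interval is a point, and we set $S=D_0^2$.

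\begin{lemma}[Balance of the exponents]\label{balance}
Let $D_0\le D\le D_1$.
\begin{itemize}
\item[(a)] If $\Phi\ge\chi_n$, then $S\rho^{-1}D^{2d+1}\le\Phi$ and $D_1\le\rho$.
\item[(b)] If $\Phi\ge\varphi_n^{\rm B}+\chi_n$, then $S\tau^2(D,m)\le\Phi$.
\item[(c)] If $\zeta>1$, $\Phi\ge\varphi_n$ and $m\le L\le D$, then $\tau^2(D,L)\le\Phi S_L^\nu S^{-\zeta}$. Consequently
\begin{equation}\label{key}
(S/S_L)^2\tau^2(D,L)\le\Phi\qquad\text{whenever }\sqrt S\le S_L\le S.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
The quantities $S\rho^{-1}D^{2d+1}$ and $SN^{-1}D^{2\mu}$ are monomials in $D$, so it suffices to bound them at $D_0$ and $D_1$. The four inequalities needed there say that $\Phi$ is at least
\[
\rho^{-2s/(2s+2d+3)},\quad\rho^{-2s'/(2s'+2d+1)},\quad N^{-s/(s+\mu+1)},\quad N^{-s'/(s'+\mu)},
\]
respectively. The second also gives $D_1\le\rho$. This proves (a) and (b).

In (c) we have $N^{-1}\le m^\nu\Phi^{1+\mu/s'}$ and $D^{2\mu}=\Phi^{-\mu/s'}S^{-\zeta}$. The third entry of \eqref{nu} gives $(m/L)^{2\delta-1}\le(S_L/m)^\nu$. The product of the three left sides is $\tau^2(D,L)$, and the first claim follows. So the left side of \eqref{key} is at most $\Phi S^{2-\zeta}S_L^{\nu-2}$. This monomial in $S_L$ equals $\Phi S^{1-\zeta+\nu/2}$ at $S_L=\sqrt S$, and $\Phi S^{\nu-\zeta}$ at $S_L=S$. Both are at most $\Phi$, by the first two entries of \eqref{nu}.
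\end{proof}

We also need an elementary fact. If $e'$ is the vector $e$ with its $\lfloor S\rfloor$ largest entries removed, then $\|e'\|_\infty\le S^{-1/p}\|e\|_p$. Hence
\begin{equation}\label{stechkin}
\|e'\|_2^2\le S^{-\gamma}\|e\|_p^2 .
\end{equation}

\subsection{Proof of Theorem \ref{upper}}
In both parts the constant term contributes at most $C/n\le C\chi_n$.

\paragraph{Part (i).}
Let $\Phi=\varphi_n^{\rm B}+\chi_n$ and $\xi_B=\widehat\beta_B-\beta_B$. By \eqref{js}, $\|\beta_B^*-\beta_B\|_2\le\|\xi_B\|_2+t_j$, and $\beta_B^*=0$ when $\|\widehat\beta_B\|_2\le t_j$. So on the event $\|\xi_B\|_2\le t_j/2$,
\[
\|\beta_B^*-\beta_B\|_2^2\le9\min(\|\beta_B\|_2^2,t_j^2).
\]
The vector $\xi_B$ has dimension at most $\log\rho$, and by \eqref{plain} its covariance is at most $C\tau^2(D,m)$ times the identity. For large $\lambda$, the complementary event has probability at most $\rho^{-c\lambda}$. By the Cauchy--Schwarz inequality it contributes at most $Ct_j^2\rho^{-c\lambda/2}$. There are at most $C\rho^2$ blocks and $t_j^2\le\lambda\rho^{2\mu}$, so these contributions total at most $C/\rho$ for large $\lambda$.

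It remains to bound $\sum_B\min(\|\beta_B\|_2^2,t_j^2)$ at each level. This sum is at most
\begin{itemize}
\item $3D^2t_j^2\le CD_0^2\tau^2(D_0,m)\log\rho$ if $D\le D_0$;
\item $St_j^2+M^2D^{-2s'}S^{-\gamma}$ if $D_0<D\le D_1$, by \eqref{stechkin};
\item $M^2D^{-2s'}$ if $D>D_1$.
\end{itemize}
By Lemma \ref{balance}(b), each bound is at most $C\Phi\log\rho$. There are at most $C\log\rho$ levels with $D\le\rho$, and the other levels contribute at most $C\rho^{-2s'}\le C\chi_n$.

\paragraph{Part (ii).}
Let $\Phi=\varphi_n+\chi_n$. For real $D\in[D_0,D_1]$ we have
\begin{equation}\label{easy}
S\tau^2(D,m)\le\Phi\qquad\text{if $D\le m$ or $S\ge m^2$.}
\end{equation}
For $D\le m$ this is Lemma \ref{balance}(a). Otherwise Lemma \ref{balance}(c) bounds the left side by $\Phi m^\nu S^{1-\zeta}\le\Phi m^{\nu+2-2\zeta}\le\Phi$.

At $D_0$ we have $S=D_0^2$, so \eqref{easy} applies there. By \eqref{plain}, the levels $D<D_0$ contribute at most $CD_0^2\tau^2(D_0,m)\le C\Phi$. The levels $D>D_1$ contribute at most $CD_1^{-2s'}=C\Phi$.

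Fix one of the remaining levels, of which there are at most $C\log\rho$. Let
\[
\mathcal E=\sup_{u\in\mathcal U}|\widetilde Z(u)-\langle h,u\rangle|.
\]
The true $\beta_j$ is feasible in \eqref{fit}, and $\mathcal U$ contains every unit combination of at most $S$ wavelets of the level. So the $\lfloor S\rfloor$ largest entries of $\widetilde\beta_j-\beta_j$ have Euclidean norm at most $2\mathcal E$. With \eqref{stechkin},
\[
\|\widetilde\beta_j-\beta_j\|_2^2\le4\mathcal E^2+4M^2\Phi .
\]
It suffices to prove that $\E\mathcal E^2\le C\Phi\log^4\rho$.

If $\widetilde Z=Z$, then $\mathcal E\le\sqrt S\max_k|\xi(\psi_{j,k})|$. So $\E\mathcal E^2\le C\Phi\log\rho$ by \eqref{plain} and \eqref{easy}.

Otherwise put $x_i=u_{i+1}-u_i$. Since $u=u_0+\sum_ix_i$, \eqref{chain} gives
\begin{equation}\label{decomp}
\widetilde Z(u)-\langle h,u\rangle=\xi(u_0)+\sum_{i=0}^J\xi(H_{L_i}x_i)-\sum_{i=0}^J\langle h,T_{L_i}x_i\rangle .
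\end{equation}
By \eqref{link}, each term of the last sum is at most $C\sqrt\Phi$ in modulus. We bound the random terms in turn.

\emph{The links $i<J$.} Let $L=L_{i+1}$. The function $x_i$ is determined by $u_{i+1}$, which lies in the range of $\Pi_L$. If $S\le S_L$, then also $S\le S_{L_i}$, so $x_i=0$. Otherwise $\sqrt S\le S_L<S$. By Proposition \ref{filter}(b) and \eqref{link}, each value of $\xi(H_{L_i}x_i)$ has variance at most $C\tau^2(D,L_i)\le C\tau^2(D,L)$. The maximal inequality for finitely many Gaussian variables and \eqref{key} give
\[
\E\sup_u\xi(H_{L_i}x_i)^2\le C(S/S_L)^2\tau^2(D,L)\log^2\rho\le C\Phi\log^2\rho .
\]

\emph{The term $\xi(u_0)$.} The same argument applies with $L=m$, using \eqref{plain} for the variance.

\emph{The link $i=J$.} By linearity, $|\xi(H_{L_*}x_J)|\le2\sqrt S\max_k|\xi(H_{L_*}\psi_{j,k})|$. By Proposition \ref{filter}(c), $\langle\psi_{j,k},H_{L_*}\psi_{j,k}\rangle\le C$. Hence
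\[
\E\sup_u\xi(H_{L_*}x_J)^2\le CS\tau^2(D,L_*)\log\rho .
\]
Either $L_*=D$ or $S_{L_*}=\sqrt S$. In the first case Lemma \ref{balance}(a) gives $S\tau^2(D,L_*)\le\Phi$. In the second case \eqref{key} does.

The right side of \eqref{decomp} has at most $C\log\rho$ terms. Minkowski's inequality gives $\E\mathcal E^2\le C\Phi\log^4\rho$. \qed

\subsection{Proof of Theorem \ref{lower}}
The design is now any design with $m$ directions. We identify a function $h$ of mean zero with the function $f$ of mean zero such that $f^{(d)}=h$. The Kullback--Leibler divergence between the laws of the data under $h$ and $h'$ is $Q(h-h')$, where
\[
Q(u)=\frac1{2\epsilon^2}\sum_{\ell\ne0}(2\pi|\ell|)^{-2d}I(\ell)|\FT(u)(\ell)|^2 .
\]
Say that $u$ \emph{avoids the strips of width $w$} if $|\omega(\theta_i)\cdot\ell|\ge w$ for all $i$ and all $\ell$ in its spectrum.

\begin{lemma}\label{info}
Let $(h_a)$ be a finite family with spectra in $\mathcal A_D$. Suppose that, for every $\ell$, the average over $a$ of $|\FT(h_a)(\ell)|^2$ is at most $CD^{-2}$. If all $h_a$ avoid the strips of width $w\ge1$, then the average of $Q(h_a)$ is at most $C\rho D^{-2d-1}w^{1-2\delta}$. If $\max_v\sigma_v\le\bar\sigma$, it is at most $C\rho D^{-2d-1}$ without any avoidance.
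\end{lemma}

\begin{proof}
A strip $\{z\le\omega_v\cdot\ell<z+1\}$ contains at most $CD$ points of $\mathcal A_D$. So the sum of $|\FT(g_v)(\ell)|^2$ over the $\ell\in\mathcal A_D$ with $|\omega_v\cdot\ell|\ge w$ is at most $C\sigma_v^{-2\delta}Dw^{1-2\delta}$. Sum over $v$ and use $\sum_v\sigma_v^{-2\delta}\le2^\delta\rho$. The sum over all of $\mathcal A_D$ is at most $CD$, and $n\le C\rho$ when the widths are bounded.
\end{proof}

\begin{proposition}[Least favorable families]\label{fam}
The inequality
\begin{equation}\label{gen}
\mathcal R^*(\B)\ge c\min\{D^{-2s'}S^{-\gamma},\ P\,\tau^2(D,L)\}
\end{equation}
holds for all real $D\ge L$ in each of the following cases.
\begin{center}
\begin{tabular}{c|cccc}
&dense&patch&needle&spike $(p>1)$\\ \hline
$S$&$D^2$&$m^2$&$m$&$1$\\
$P$&$D^2$&$m^2$&$1$&$1$\\
$L$&$m$&$m$&$m$&$m^{1/(p-1)}$
\end{tabular}
\end{center}
If $\max_v\sigma_v\le\bar\sigma$, it also holds for all $D\ge1$ with $L=\infty$, both for $S=P=D^2$ and for $S=P=1$.
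\end{proposition}

\begin{proof}
We may multiply $D$ by a large constant, since this changes the right side of \eqref{gen} only by a constant factor. It suffices to find $P'\asymp P$ real orthonormal functions $h_a$, with spectra in $\mathcal A_D$, such that the average of $Q(h_a)$ is at most $C\tau^{-2}(D,L)$ and
\begin{equation}\label{conc}
\|u\|_p\le C(\sqrt S/D)^\gamma\|u\|_2\quad\text{on their span.}
\end{equation}
Indeed, at least half of them then satisfy $Q(h_a)\le C\tau^{-2}(D,L)$. Keep these, and consider the functions $\vartheta\sum_a\varepsilon_ah_a$ with $\varepsilon_a\in\{0,1\}$ and
\[
\vartheta^2=c\min\{D^{-2s'}S^{-\gamma}/P,\ \tau^2(D,L)\}.
\]
They lie in $\B$ by \eqref{member}, and neighbors in this cube have bounded divergence. Assouad's lemma \cite[Theorem 2.12]{tsy} gives a risk of at least $cP\vartheta^2$, which is \eqref{gen}. Since $\|u\|_p\le\|u\|_1^\gamma\|u\|_2^{1-\gamma}$, inequality \eqref{conc} follows from $\|u\|_1\le C(\sqrt S/D)\|u\|_2$.

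\emph{Dense functions and patches.} Let $w=c_0D/m$, where $c_0$ is a small constant. We may assume $w\ge1$. Take $K=1$ in the dense case and $K=\lfloor w\rfloor$ for patches, so that $S=P\asymp(D/K)^2$. Let $\phi$ be smooth, real and radial, supported in $\{|y|<1/2\}$ and equal to $1$ on $\{|y|\le1/4\}$. Define $E_K$ by $\FT(E_K)(\ell)=c_KK^{-1}\phi(\ell/K)$, where $c_K\asymp1$ makes $\|E_K\|_2=1$. Consider
\[
h_z(t)=\sqrt2\cos(2\pi z\cdot t)E_K(t),\qquad z\in K\mathbb Z^2\cap\big([D,2D)\times[0,D)\big).
\]
These functions have norm one and disjoint spectra in $\mathcal A_D$. Discard $z$ if $|\omega(\theta_i)\cdot z|\le2w$ for some $i$. This removes at most $Cm(w/K)(D/K)=Cc_0(D/K)^2$ points. For small $c_0$, at least $c(D/K)^2$ functions remain. They avoid the strips of width $w$, and Lemma \ref{info} gives the bound on $Q$.

A function in their span is $u=UE_K$, where $U$ has period $1/K$ in both variables and $\|U\|_2=\|u\|_2$. By Poisson summation, $|E_K(t)|\le CK\sum_{z\in\mathbb Z^2}(1+K|t+z|)^{-3}$. So the suprema of $|E_K|$ over the $K^2$ period cells sum to at most $CK$. The integral of $|U|$ over a cell is at most $K^{-2}\|U\|_2$. Hence $\|u\|_1\le CK^{-1}\|u\|_2$, as required.

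For bounded widths and $S=P=D^2$, take $K=1$, discard nothing, and use the second part of Lemma \ref{info}.

\emph{Sectors.} Let $\phi_1,\phi_2:\mathbb R\to[0,1]$ be smooth. Take $\phi_1$ supported in $(1/2,2)$ and equal to $1$ on $[1,3/2]$. Take $\phi_2$ supported in $(-1,1)$ with $\sum_{a\in\mathbb Z}\phi_2(\cdot-a)=1$. For an integer $\Lambda\in[4,D]$ and $a\in\mathbb Z/\Lambda\mathbb Z$, define real functions $q$ and $q_a$ by
\[
\FT(q)(\ell)=D^{-1}\phi_1(|\ell|/D),\qquad
\FT(q_a)(\ell)=\FT(q)(\ell)\sum_{z\in\mathbb Z}\phi_2\Big(\frac{\Lambda\arg\ell}\pi-a-z\Lambda\Big).
\]
Then $q=\sum_aq_a$. After a rotation and a scaling of the two axes by $D$ and $D/\Lambda$, the symbol of $Dq_a$ has bounded support and uniformly bounded derivatives. Linear changes of variables preserve the $\mathbb L^1$ norm of an inverse Fourier transform, and periodization does not increase it. Together with a count of lattice points, this gives
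\[
\|q\|_1\le C/D,\qquad\|q\|_2\asymp1,\qquad\|q_a\|_1\le C/D,\qquad\|q_a\|_2^2\le C/\Lambda .
\]
Also $\|q_a\|_2^2\ge c/\Lambda$ if $D/\Lambda$ is large.

Call $a$ \emph{bad} if $a\pi/\Lambda$ is within $2\pi/\Lambda$ of some $\theta_i+\pi/2$, modulo $\pi$. At most $5m$ indices are bad. For the others, $q_a$ avoids the strips of width $(D/2)\sin(\pi/\Lambda)\ge D/\Lambda$.

\emph{Needles.} Take $\Lambda=10m$. Apply Lemma \ref{info} to the functions $q_a/\|q_a\|_2$ with $a$ not bad, of which there are at least $5m$. One of them has $Q\le C\tau^{-2}(D,m)$. Its $\mathbb L^1$ norm is at most $C\sqrt m/D$, so this single function suffices.

\emph{Spikes.} Let $q^{\rm b}$ be the sum of the bad $q_a$. Each frequency belongs to at most two sectors, so $\|q^{\rm b}\|_2^2\le Cm/\Lambda$. Also $\|q^{\rm b}\|_1\le Cm/D$. Hence, for every $\gamma_1\in[0,1]$ and $p_1=2/(1+\gamma_1)$,
\begin{equation}\label{halo}
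\|q^{\rm b}\|_{p_1}\le CD^{-\gamma_1}m^{\gamma_1}(m/\Lambda)^{(1-\gamma_1)/2}.
\end{equation}
If $\Lambda/m$ is large, then, using Lemma \ref{info},
\begin{equation}\label{ghost}
\|q-q^{\rm b}\|_2\asymp1,\qquad Q(q-q^{\rm b})\le C\tau^{-2}(D,\Lambda).
\end{equation}
Take $\Lambda=\lceil C_1m^{1/(p-1)}\rceil$ with $C_1$ large. Then \eqref{halo} with $p_1=p$ gives $\|q-q^{\rm b}\|_p\le CD^{-\gamma}$. So the normalized function $q-q^{\rm b}$ satisfies \eqref{conc} with $S=1$. For bounded widths and $S=P=1$, use $q/\|q\|_2$.
\end{proof}

We now prove the theorem. For bounded widths, optimizing $D$ in the two cases with $L=\infty$ gives $\mathcal R^*\ge c\chi_n$. It remains to show that $\mathcal R^*\ge c\varphi_n$ when $\chi_n\le\varphi_n$. In that case
\begin{equation}\label{two}
\rho\varphi_n\ge\varphi_n^{-(2d+3)/(2s)},\qquad\rho\varphi_n\ge\varphi_n^{-(2d+1)/(2s')}.
\end{equation}
If $\zeta\le1$, take the dense column. If $\zeta>1$, take the patch, needle or spike column according as the first, second or third entry attains the minimum in \eqref{nu}. Define $D$ by $D^{-2s'}S^{-\gamma}=\varphi_n$. In the dense case $N^{-1}D^{2\mu+2}=\varphi_n$. In the other cases $N^{-1}D^{2\mu}=\varphi_nm^\nu S^{-\zeta}$. Inserting the values of $S$, $P$, $L$ and $\nu$, we find in all four cases that
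\begin{equation}\label{bal}
\rho\varphi_n=PD^{2d+1}(D/L)^{2\delta-1}.
\end{equation}
If $D\ge L$, both terms in \eqref{gen} equal $\varphi_n$ and we are done. We check that $D\ge L$.

In the dense case, \eqref{two} gives $\rho\varphi_n\ge D^{2d+3}$. For needles and spikes, $\varphi_n\le D^{-2s'}$, so \eqref{two} gives $\rho\varphi_n\ge D^{2d+1}$. In these three cases \eqref{bal} forces $D\ge L$.

For patches, put $x=D/m$. Then $\varphi_n=D^{-2s}x^{2\gamma}$, and \eqref{bal} reads $\rho\varphi_n=D^{2d+3}x^{2\delta-3}$. By \eqref{two}, $x^{2\delta-3+\gamma(2d+3)/s}\ge1$. Since $\zeta>1$ means $s<\gamma(\mu+1)$, the exponent exceeds
\[
2\delta-3+\frac{2d+3}{\mu+1}=\frac{(2\delta-1)\mu}{\mu+1}>0.
\]
Hence $x\ge1$. \qed

\subsection{Proof of Theorem \ref{block}}
By Theorem \ref{lower}, we may assume that $\zeta>1$ and $\chi_n\le\varphi_n^{\rm B}$. Let $\bar D=N^{1/(2s'+2\mu)}$, so that $\varphi_n^{\rm B}=\bar D^{-2s'}$. As in \eqref{two},
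\[
\bar D^{2d+1}(\bar D/m)^{2\delta-1}=\rho\varphi_n^{\rm B}\ge\bar D^{2d+1},
\]
and so $\bar D\ge m$. Let $A$ be a large constant, and take $D=2^j\in[A\bar D,2A\bar D)$. Then $D^{-2s'}\asymp\tau^2(D,m)\asymp\varphi_n^{\rm B}$.

We first show that no short combination of wavelets can escape the noisy frequencies. Let $u$ be a unit combination of at most $2m$ wavelets of level $j$, and let $L=Am$. By \eqref{wav} and Proposition \ref{filter}(c),
\[
\langle u,H_Lu\rangle\le1+\|u\|_1\|T_Lu\|_\infty\le C,
\]
with $C$ independent of $A$. By Proposition \ref{filter}(a), the frequencies with $\min_i|\omega(\theta_i)\cdot\ell|\le D/(2Am)$ carry at most $C/A$ of the energy of $u$. Fix $A$ so that this is at most $1/2$. At the other frequencies of $\mathcal C_j$, \eqref{I}, \eqref{count} and $2\delta>1$ give $I(\ell)\le C(\rho/m)(D/m)^{-2\delta}$. By \eqref{var}, for any weights,
\begin{equation}\label{noisy}
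\Var Z(u)\ge c\tau^2(D,m)\ge c\varphi_n^{\rm B}.
\end{equation}
Let $a^2=c_1\varphi_n^{\rm B}$, with $c_1$ so small that $a\psi_{j,k}\in\B$ and $a^2\le\Var\widehat\beta_{j,k}$ for all $k$.

Suppose that level $j$ has the form (B2). Fix $k$, and let $B$ consist of $k$ and the indices on which $\beta^*_{j,k}$ depends. By \eqref{noisy}, the covariance of $\widehat\beta_B$ is at least $c\varphi_n^{\rm B}$ times the identity. So the laws of $\widehat\beta_B$ under $h=0$ and $h=a\psi_{j,k}$ have bounded divergence. Le Cam's two-point bound gives a risk of at least $ca^2$.

Suppose that level $j$ has the form (B1). If all blocks are singletons, the previous case applies. Otherwise take $k\ne k'$ in one block. Write $\xi=\xi(\psi_{j,k})$ and $\xi'=\xi(\psi_{j,k'})$, labeled so that $\Var\xi\le\Var\xi'=b^2$. Under $h=a\psi_{j,k}$, the pair $(\beta^*_{j,k},\beta^*_{j,k'})$ is a multiple of $(a+\xi,\xi')$. Its squared distance to $(a,0)$ is therefore at least
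\[
\frac{a^2\xi'^2}{(a+\xi)^2+\xi'^2}.
\]
The events $|\xi'|\ge b/2$ and $|\xi|\le2b$ have probabilities above $0.6$ and $0.95$. On their intersection, since $a\le b$, the ratio is at least $a^2/37$. So the risk is again at least $ca^2$. \qed

\subsection{Proof of Theorem \ref{adapt}}
We put the spike $q$ in one ball and its halo $q^{\rm b}$ in the other. Let $\gamma_0=s'/\mu$. By \eqref{A}, we have $2\delta\gamma_0<1$, and we can fix $x$ with
\begin{equation}\label{x}
\frac{2\gamma_0}{1-2\delta\gamma_0}<x<\frac\nu{2\delta-1}.
\end{equation}
Let $\Lambda=\lceil m^{1+x}\rceil$ and $D=(\rho\Lambda^{2\delta-1})^{1/(2s'+2\mu)}$. Define
\[
b=\frac{1+(2\delta-1)(1+x)\alpha}{2s'+2\mu},\qquad b_1=b-\frac{(2\delta-1)x\alpha}{2\mu},\qquad\gamma_1=\frac{s'b}{\mu b_1}.
\]
Then $D\asymp\rho^b$ and $N\asymp\rho^{2\mu b_1(1+\gamma_1)}$. As $\alpha\to0$ we have $\gamma_1\to\gamma_0$. So for small $\alpha$ we have $0<\gamma_1<1$ and $\Lambda\le D$, and therefore $\tau^2(D,\Lambda)=D^{-2s'}$. Put $p_1=2/(1+\gamma_1)$ and $s_1=\gamma_1(\mu+1)+\eta_1$, with $\eta_1>0$ small. This pair satisfies \eqref{twod} strictly.

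\emph{The union is hard.} Let $a=cD^{-s'}$. By \eqref{member}, $aq\in\mathbf B$. By \eqref{halo}, $D^{s_1}\|aq^{\rm b}\|_{p_1}\le C\rho^e$, where
\[
e=(\gamma_1\mu-s'+\eta_1)b+\alpha\gamma_1-\frac{\alpha x(1-\gamma_1)}2
=\eta_1b+\frac\alpha2\big(2\gamma_1-x(1-2\delta\gamma_1)\big).
\]
The second equality uses $s'b=\gamma_1\mu b_1$. By \eqref{x}, $e<0$ if $\alpha$ is small and then $\eta_1$ is small. So $aq^{\rm b}\in\mathbf B_1$ for large $\rho$. By \eqref{ghost}, the laws under $aq$ and $aq^{\rm b}$ have bounded divergence, and $\|aq-aq^{\rm b}\|_2\asymp a$. Le Cam's bound gives
\[
\mathcal R^*(\mathbf B\cup\mathbf B_1)\ge cD^{-2s'}\ge c\rho^{-2s'b}.
\]

\emph{Each ball is easier.} By Theorem \ref{upper}, it suffices to check that $\varphi_n$ and $\chi_n$, for both balls, are smaller than $D^{-2s'}$ by a power of $\rho$.

For $\varphi_n$ and $\mathbf B$, this follows from $D^{-2s'}\asymp(m^{(2\delta-1)x}N)^{-s'/(s'+\mu)}$ and $(2\delta-1)x<\nu$.

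For $\varphi_n$ and $\mathbf B_1$, it follows from $D^{-2s'}\asymp N^{-\gamma_1/(1+\gamma_1)}$ and $s_1/(s_1+\mu+1)>\gamma_1/(1+\gamma_1)$.

For $\chi_n$, consider the limit $\alpha=\eta_1=0$. There $2s'b=s'/(s'+\mu)$, and both balls have the same value of $s'$ and satisfy $\zeta\ge1$. For any such ball,
\[
\frac{2s}{2s+2d+3}>\frac s{s+\mu+1}\ge\frac{s'}{s'+\mu},\qquad\frac{2s'}{2s'+2d+1}>\frac{s'}{s'+\mu}.
\]
By continuity, the exponents in $\chi_n$ exceed $2s'b$ for small $\alpha$ and $\eta_1$. Choosing $\eta$ below the smallest of these gaps absorbs the constants and logarithms. \qed

\begin{thebibliography}{99}
\bibitem{afst} G. S. Alberti, A. Felisi, M. Santacesaria and S. I. Trapasso. Compressed sensing for inverse problems and the sample complexity of the sparse Radon transform. arXiv:2302.03577.
\bibitem{ben26} R. Benhaddou. Minimax estimation for simultaneous deconvolution model in random design using wavelets. arXiv:2611.23439.
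\bibitem{bkps} R. Benhaddou, R. Kulik, M. Pensky and T. Sapatinas. Multichannel deconvolution with long-range dependence: a minimax study. arXiv:1305.0274.
\bibitem{bpp} R. Benhaddou, M. Pensky and D. Picard. Anisotropic denoising in functional deconvolution model with dimension-free convergence rates. arXiv:1211.7114.
\bibitem{bertero} M. Bertero, P. Boccacci, G. Desider\`a and G. Vicidomini. High-resolution imaging by multiple-image deconvolution. Conference paper, 2006.
\bibitem{cai99} T. T. Cai. Adaptive wavelet estimation: a block thresholding and oracle inequality approach. \emph{Ann. Statist.} 27, 1999.
\bibitem{cd} E. J. Cand\`es and D. L. Donoho. Recovering edges in ill-posed inverse problems: optimality of curvelet frames. \emph{Ann. Statist.} 30, 2002.
\bibitem{dcp} D. De Canditiis and M. Pensky. Simultaneous wavelet deconvolution in periodic setting. \emph{Scand. J. Statist.} 33, 2006.
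\bibitem{donoho} D. L. Donoho. Nonlinear solution of linear inverse problems by wavelet--vaguelette decomposition. \emph{Appl. Comput. Harmon. Anal.} 2, 1995.
\bibitem{dudley} R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{J. Funct. Anal.} 1, 1967.
\bibitem{jkpr} I. M. Johnstone, G. Kerkyacharian, D. Picard and M. Raimondo. Wavelet deconvolution in a periodic setting. \emph{J. R. Stat. Soc. B} 66, 2004.
\bibitem{jp} I. M. Johnstone and D. Paul. Adaptation in a class of linear inverse problems. arXiv:1310.7149.
\bibitem{jn} A. Juditsky and A. Nemirovski. On polyhedral estimation of signals via indirect observations. arXiv:1803.06446.
\bibitem{km} J. Kalifa and S. Mallat. Thresholding estimators for linear inverse problems and deconvolutions. \emph{Ann. Statist.} 31, 2003.
\bibitem{logan} B. F. Logan. The uncertainty principle in reconstructing functions from projections. \emph{Duke Math. J.} 42, 1975.
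\bibitem{meyer} Y. Meyer. \emph{Wavelets and Operators}. Cambridge University Press, 1992.
\bibitem{ncfs} F. Navarro, C. Chesneau, J. Fadili and T. Sassi. Block thresholding for wavelet-based estimation of function derivatives from a heteroscedastic multichannel convolution model. \emph{Electron. J. Stat.} 7, 2013. arXiv:1202.6316.
\bibitem{ps09} M. Pensky and T. Sapatinas. Functional deconvolution in a periodic setting: uniform case. \emph{Ann. Statist.} 37, 2009.
\bibitem{ps10} M. Pensky and T. Sapatinas. On convergence rates equivalency and sampling strategies in functional deconvolution models. \emph{Ann. Statist.} 38, 2010.
\bibitem{rv} M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.} 61, 2008.
\bibitem{tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

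\end{document}
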